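# Using several groupings to recover the efficiency of generalized estimating equations with spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grouped generalized estimating equations (GEE) estimator splits a spatial sample into groups of at most $L$ sites and ignores the correlation between groups. We ask how much of the lost efficiency can be recovered by grouping the same sample $k$ times. We combine the groupwise quasi-scores by inclusion–exclusion and determine the minimax order of the loss, over all choices of groups, for nonlinear models with exponentially decaying correlation. In dimension $d$ this order is $\{(\log L)^{k-1}/L\}^{k/(d-k+1)}$ when $k\le d$, and the loss is exponentially small in $L^{1/d}$ when $k>d$. In the plane, one, two and three groupings give $L^{-1/2}$, $(\log L/L)^2$ and $e^{-\Theta(\sqrt L)}$, and no other working matrices or GMM weights improve these orders. Two staggered grids of squares give only $L^{-1}$, while concentric rings attain the optimal order. The results cover Poisson and Probit models.

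**Keywords:** generalized estimating equations; spatial dependence; grouping; asymptotic efficiency; minimax rate; count data; binary response data

## 1 Introduction

Patent counts of nearby firms and participation decisions of nearby households are discrete and spatially correlated. The pooled quasi-maximum likelihood estimator (QMLE) of their conditional mean ignores the correlation. The efficient quasi-likelihood estimator uses all of it, but inverts an $n\times n$ covariance matrix (see Lin and Clayton (2005)). Lu, Wang and Wooldridge (2018) propose a compromise, developed further in Wang et al. (2025). They divide the sites into groups and apply the GEE of Liang and Zeger (1986) as if the groups were independent. They take the groups as given and study efficiency by simulation.

In panel data the groups come with the sample. In spatial data the researcher draws them, and can draw them again. Two neighbours separated by one grouping may be together in the next. What is each additional grouping worth, and how should the groups be drawn?

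The closest statistical work concerns a single partition. Lu and Wooldridge (2017) study grouped GLS in the linear model. Caragea and Smith (2007) and Acosta et al. (2021) evaluate the efficiency of Gaussian block likelihoods. Mukerjee (2021) compares particular partitions for estimating a constant mean. In another direction, the approximation of Vecchia (1988) gives every site its own conditioning set, and its error can be exponentially small in the radius of that set (Schäfer, Katzfuss and Owhadi (2021)). Exponential accuracy is therefore not new in itself. We know of no result on what a fixed number of groupings can achieve, and of no lower bound on the loss that holds for all partitions.

Our rule for combining groupings is the inclusion–exclusion formula used for variance estimation in multiway clustering (Cameron, Gelbach and Miller (2011)) and for free energies by Kikuchi (1951). The geometry is related to a colouring problem. If a $d$-dimensional grid of side $\ell$ is coloured with $k\le d$ colours, some monochromatic component has size at least of order $\ell^{d-k+1}$, and colourings by thin layers attain this order. The case $k=d$ is the Hex theorem (Gale (1979)), the case $k=2$ is due to Matoušek and Přívětivý (2008), and the general case to Karasev (2013) and Matdinov (2013). We use the filling argument of the last two papers, which goes back to Gromov (2010), and extend its conclusion to allow for uncoloured sites and for the thickness of the groups. For $k=2$, our exponent $2/(d-1)$ also appears in the bound of Bravyi, Poulin and Terhal (2010) for quantum codes.

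This paper makes three contributions. First, we find the exact order of the smallest worst-case efficiency loss of the combined estimator for every $d$ and $k$, logarithms included:

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $d=2$ | $L^{-1/2}$ | $(\log L/L)^{2}$ | $e^{-\Theta(L^{1/2})}$ | $e^{-\Theta(L^{1/2})}$ |
| $d=3$ | $L^{-1/3}$ | $\log L/L$ | $(\log^2L/L)^{3}$ | $e^{-\Theta(L^{1/3})}$ |

Second, we show that geographically compact groups are not optimal when $2\le k\le d$. They give at best $L^{-k/d}$, and we construct thin nested shells that attain the optimal order. Third, we solve the same problem for arbitrary working matrices and GMM weights when $d\le3$. Only one entry of the table changes: with free weights, three groupings give an exponentially small loss in dimension three as well.

Section 2 defines the estimator. Section 3 describes a count model and a binary response model. Section 4 states the assumptions and theorems. Section 5 gives exact efficiencies in an example. All proofs of the theorems are in Section 6.

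## 2 Methodology

### 2.1 Notation and definition

**A.1)** The sites form a set $D_n\subset\mathbb Z^d$ with $|D_n|=n$.

The metric is $\rho(i,j)=\max_s|i_s-j_s|$, and $N_r(i)=\{j\in D_n:\rho(i,j)\le r\}$. Irregular sites in $\mathbb R^d$ at mutual distance at least one are covered by A.1), since rounding down is then one-to-one and changes distances by less than one. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

Let $y$ and $x$ collect all responses and covariates. For a parameter $\theta^0\in\mathbb R^p$, assume
$$E(y\mid x)=m(\theta^0),\qquad \operatorname{Var}(y\mid x)=W.$$
Put $Q=W^{-1}$ and $u=y-m(\theta^0)$. Let $Z=\nabla m(\theta^0)$ be the $n\times p$ gradient, with rows $Z_i$.

**Definition 1.** A $(k,L)$-*design* is a list $\mathcal P=(P_1,\dots,P_k)$ of nonrandom partitions of $D_n$ into groups of at most $L$ sites. We write $i\sim j$ if $i$ and $j$ share a group in at least one partition. The *depth* $r_i$ of site $i$ is the supremum of the integers $r\ge0$ such that $N_r(i)$ lies inside one group of one partition.

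Groups need not be connected, and their shapes are unrestricted.

### 2.2 The multiway GEE methodology

For $T\subset\{1,\dots,k\}$, let $W_T$ keep the entry $W_{ij}$ if $i$ and $j$ share a group in $P_a$ for every $a\in T$, and replace it by zero otherwise. Thus $W_\emptyset=W$. For $T\ne\emptyset$, the matrix $W_T$ is block diagonal, and $Z^\top W_T^{-1}u$ is the grouped quasi-score of Lu, Wang and Wooldridge (2018) for the common refinement of the partitions in $T$. The *multiway GEE* uses the quasi-score $Z^\top A_{\mathcal P}u$, where
$$A_{\mathcal P}=\sum_{T\ne\emptyset}(-1)^{|T|+1}W_T^{-1}.\tag{1}$$
For $k=1$ this is the grouped GEE with the correct within-group covariance. For $k=2$ we add the two quasi-scores and subtract that of the intersections. Computing (1) takes $O(2^knL^2)$ operations.

More generally, let $\Gamma$ be a square integrable $n\times p$ matrix of instruments that is a function of $x$. The equation $\Gamma^\top\{y-m(\theta)\}=0$ has the sandwich variance
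$$AV(\Gamma)=H^{-1}\{n^{-1}E\,\Gamma^\top W\Gamma\}H^{-\top},\qquad H=n^{-1}E\,\Gamma^\top Z.$$
The efficient choice $\Gamma=QZ$ gives $J^{-1}$, where $J=n^{-1}E\,Z^\top QZ$. We measure the efficiency loss by
$$\operatorname{Loss}(\Gamma)=\operatorname{tr}\{AV(\Gamma)-J^{-1}\},\qquad \operatorname{Loss}(\mathcal P)=\operatorname{Loss}(A_{\mathcal P}Z).$$
The loss is infinite if $H$ is singular.

**Definition 2.** The instrument matrix $\Gamma$ is *based on* $\mathcal P$ if its rows have the form $\Gamma_i=\sum_jZ_j\Xi_{ij}$, where the $p\times p$ matrices $\Xi_{ij}$ are functions of $W$ and vanish unless $i\sim j$.

This class contains the multiway GEE. It also allows any working matrices computed from the locations and the whole of $W$, and any GMM combination of the resulting groupwise scores.

### 2.3 The first-step estimation

In practice $W=W(\eta^0)$ is parameterized by $\eta=(\theta,\gamma)$. Let $\hat\eta=(\check\theta,\hat\gamma)$ be a first-step estimator, such as the pooled QMLE together with a fit to its residual products. Put $\hat Z=\nabla m(\check\theta)$ and $\hat\Gamma=A_{\mathcal P}(\hat\eta)\hat Z$. The two-step estimator is
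$$\hat\theta=\check\theta+(\hat\Gamma^\top\hat Z)^{-1}\hat\Gamma^\top\{y-m(\check\theta)\}.\tag{2}$$
Proposition 1 below shows that the first step does not affect the loss.

## 3 Nonlinear models with spatial error: two examples

In both examples the indices $x_i\theta^0$ and the moments $E|x_i|^2$ are uniformly bounded, and $n^{-1}\sum_iE\,x_i^\top x_i$ is uniformly positive definite. The spatial error is independent of $x$. The entries of its covariance matrix $\Omega$ decay exponentially with distance.

### 3.1 Example 1. Count data

Given $x$ and positive errors $v_i$ with mean one, let the $y_i$ be independent Poisson variables with means $v_i\exp(x_i\theta^0)$. Then
$$m_i=\exp(x_i\theta^0),\qquad W_{ij}=m_i1[i=j]+m_im_j\Omega_{ij}.$$

### 3.2 Example 2. Binary response data

Let $y_i=1[x_i\theta^0+e_i>0]$, where $e\sim N(0,\Omega)$, $\Omega_{ii}=1$ and $\Omega\ge\omega I$ for some $\omega>0$. Then $m_i=\Phi(x_i\theta^0)$. By the identity of Plackett (1954), for $i\ne j$,
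$$W_{ij}=\int_0^{\Omega_{ij}}\phi_2(x_i\theta^0,x_j\theta^0;t)\,dt,\tag{3}$$
where $\phi_2(\cdot,\cdot\,;t)$ is the standard bivariate normal density with correlation $t$.

Section 6.6 verifies the assumptions below for these two models.

## 4 Theorems

Fix $\kappa\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d,k,p,\kappa$. For $k\le d$, define
$$\varepsilon_k(L)=\left\{\frac{(\log L)^{k-1}}{L}\right\}^{k/(d-k+1)}.$$

### 4.1 Attainable efficiency

**A.2)** Almost surely, the eigenvalues of $W$ lie in $[1/\kappa,\kappa]$ and $|W_{ij}|\le\kappa e^{-\rho(i,j)/\kappa}$.

**A.3)** $E|Z_i|^2\le\kappa$ for all $i$, and $\lambda_{\min}(n^{-1}E\,Z^\top Z)\ge1/\kappa$.

**Remark.** Stationarity is not required. The matrix $W$ may depend on $x$, and the covariates may have any spatial dependence.

**Theorem 1.** *Under A.1)–A.3), for every $L\ge C$ there is a $(k,L)$-design, depending on the model only through $D_n$, $p$ and $\kappa$, such that*
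$$\operatorname{Loss}(\mathcal P)\le\begin{cases}C\varepsilon_k(L),&k\le d,\\ Ce^{-cL^{1/d}},&k>d.\end{cases}$$
*For $k>d$ the design consists of staggered grids of cubes. For $k\le d$, staggered grids of cubes attain $CL^{-k/d}$.*

For $d=k=2$ the design is easy to picture. Tile the plane by squares with side of order $L/\log L$. Cover each edge of the tiling by a thin strip that tapers at its ends. Divide the rest of each square into concentric rings with width of order $\log L$. The strips and rings are the groups of $P_1$. The partition $P_2$ uses the same squares, with the ring boundaries shifted by a third of the width.

**Proposition 1.** *Assume A.1)–A.3), fix $k$ and $L$, and let $n\to\infty$. Suppose that on a fixed neighbourhood of $\eta^0$ the derivatives of $m_i$ up to order three, and of $W_{ij}$ up to order two, are continuous and bounded uniformly in $i,j,n,x$. Let $H=n^{-1}E\,Z^\top A_{\mathcal P}Z$. If $\hat\eta-\eta^0=O_p(n^{-1/2})$, $n^{-1}Z^\top A_{\mathcal P}Z-H=o_p(1)$ and $\|H^{-1}\|=O(1)$, then*
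$$\sqrt n(\hat\theta-\theta^0)=H^{-1}n^{-1/2}Z^\top A_{\mathcal P}u+o_p(1).$$

The leading term has mean zero and variance exactly $AV(A_{\mathcal P}Z)$. Thus $\hat\theta$ is asymptotically normal with this variance whenever the quasi-score obeys a central limit theorem.

### 4.2 Optimality

The lower bounds use three more conditions.

**B.1)** $D_n=\{1,\dots,N\}^d$.

**B.2)** There is a unit vector $b\in\mathbb R^p$ such that, almost surely, for all vectors $a_j\in\mathbb R^p$,
$$E\Big[\Big(\sum_jZ_ja_j\Big)^2\,\Big|\,W\Big]\ge\kappa^{-1}\sum_j(b^\top a_j)^2.$$

**B.3)** Almost surely, $W_{ij}\ge1/\kappa$ if $\sum_s|i_s-j_s|=1$, and $W_{ij}=0$ if $\sum_s|i_s-j_s|>1$.

**Remark.** B.2) says that one combination of the regressors has some site-specific variation. It excludes the constant mean studied by Mukerjee (2021), for which pooling can already be asymptotically efficient. B.3) describes the models that we show to be least favourable. In them, only nearest neighbours are correlated.

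**Theorem 2.** *Under A.1)–A.3) and B.1)–B.3), let $L\ge C$ and $N\ge CL$. Every $(k,L)$-design satisfies*
$$\operatorname{Loss}(\mathcal P)\ge\begin{cases}c\,\varepsilon_k(L),&k\le d,\\ e^{-CL^{1/d}},&k>d.\end{cases}$$
*If $k\le d$ and all groups have diameter at most $\Delta$, for an integer $1\le\Delta\le N-2$, then also $\operatorname{Loss}(\mathcal P)\ge c\Delta^{-k}$.*

Models satisfying all these conditions exist when $\kappa$ is large enough (Section 6.6). On the grid of Theorem 2 we therefore have, for $k\le d$,
$$c\,\varepsilon_k(L)\le\min_{\mathcal P}\ \sup_{\text{A.2), A.3)}}\operatorname{Loss}(\mathcal P)\le C\varepsilon_k(L).$$
The lower bound holds even if the design is tailored to the model.

The last part of Theorem 2 shows that groups of diameter $O(L^{1/d})$ cannot do better than $L^{-k/d}$. In the plane, a pair of groupings that attains the optimal order must contain a group of at most $L$ sites that stretches over a distance of order at least $L/\log L$.

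The next theorem shows how far these conclusions depend on the rule (1).

**Theorem 3.**

*(i) Under the conditions of Theorem 2, every $\Gamma$ based on a $(k,L)$-design satisfies $\operatorname{Loss}(\Gamma)\ge e^{-CL^{1/d}}$. If $k\le\min(2,d)$, it satisfies $\operatorname{Loss}(\Gamma)\ge c\,\varepsilon_k(L)$.*

*(ii) Under A.1)–A.3), let $k\ge d+1-\lfloor d/3\rfloor$ and $L\ge C$. There are a $(k,L)$-design and a $\Gamma$ based on it with $\operatorname{Loss}(\Gamma)\le Ce^{-cL^{1/d}}$.*

In particular, no choice of groups and working matrices brings the worst-case loss of the original grouped GEE below the order $L^{-1/d}$. On the line and in the plane, the multiway GEE attains the best order among all instruments of Definition 2, for every $k$. In dimension three the only exception is $k=3$. We do not determine the best order with free weights when $d\ge4$ and $3\le k\le d-\lfloor d/3\rfloor$.

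## 5 An exact numerical comparison

The theorems give orders in $L$, and the advantage of rings over squares is asymptotic. The gain from a second grouping, however, can be large for small groups.

Consider a linear model on an $N\times N$ grid with one i.i.d. regressor of mean zero and variance one. Let $W=R\otimes R$, where $R_{st}=\varrho^{|s-t|}$. For a nonrandom symmetric $A$, the efficiency $J^{-1}/AV(AZ)$ equals $(\operatorname{tr}A)^2/\{\operatorname{tr}(AWA)\operatorname{tr}Q\}$.

Let $P_a$ cut both axes at the same places, spaced $\sqrt L\ge3$ apart, and let different groupings use different places. The matrix $R^{-1}$ equals $I$ plus one copy of
$$\frac1{1-\varrho^2}\begin{pmatrix}\varrho^2&-\varrho\\-\varrho&\varrho^2\end{pmatrix}$$
on each pair $\{s,s+1\}$. Let $E_a$ be the sum of the copies on the pairs cut by $P_a$. Then $W_T^{-1}=(R^{-1}-\sum_{a\in T}E_a)^{\otimes2}$. Hence $Q-A_{\mathcal P}$ equals $E_1\otimes E_2+E_2\otimes E_1$ for $k=2$, and is zero for $k=3$.

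If $G$ is the inverse of a block diagonal part of $R$, then $\operatorname{tr}(GRG)=\operatorname{tr}G$. This gives $\operatorname{tr}(E_aRE_a)=\operatorname{tr}E_a$ and $\operatorname{tr}(E_1RE_2)=0$, so $\operatorname{tr}(A_{\mathcal P}WA_{\mathcal P})=\operatorname{tr}A_{\mathcal P}$ in each case. As $N\to\infty$, the efficiencies for $k=1,2,3$ tend to
$$(1-z)^2,\qquad1-2z^2,\qquad1,\qquad\text{where }z=\frac{2\varrho^2}{(1+\varrho^2)\sqrt L}.$$
For $\varrho^2=1/2$ the pooled estimator has efficiency $0.111$, and the grouped estimators have the following efficiencies.

| $L$ | one grouping | two groupings | three groupings |
|---|---|---|---|
| 9 | 0.605 | 0.901 | 1 |
| 36 | 0.790 | 0.975 | 1 |
| 144 | 0.892 | 0.994 | 1 |

Two groupings with 9 sites per group do better here than one grouping with 144.

## 6 Appendix

### 6.1 Some useful lemmas

Lemmas 1–3 relate the loss to the depths $r_i$. Lemmas 4 and 5 show that many sites must have small depth. For integers $w\ge1$, let
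$$\nu(w)=n^{-1}|\{i:r_i<w\}|.$$
By A.2) and A.3), the eigenvalues of $J$ lie in $[\kappa^{-2},\kappa^2]$. In proving lower bounds we may assume that $H$ is invertible.

**Lemma 1.** *Assume A.2) and A.3), and let $H$ be invertible. For a nonrandom $p\times p$ matrix $M$, put $U(M)=\Gamma H^{-\top}-QZM$.*

*(a) $\operatorname{Loss}(\Gamma)=\min_Mn^{-1}E\|W^{1/2}U(M)\|_F^2$, and the minimum is attained at $M=J^{-1}$.*

*(b) If B.2) holds and $\Gamma$ is as in Definition 2, there is a nonrandom $v\in\mathbb R^p$ with*
$$\operatorname{Loss}(\Gamma)\ge\frac cn\sum_{i,j}E(b^\top\Xi_{ij}v-Q_{ij})^2\ge\frac cn\sum_{i\not\sim j}E\,Q_{ij}^2.$$

*Proof.* Part (a) is the usual identity for optimal instruments:
$$n^{-1}E\,U^\top WU=AV(\Gamma)-M-M^\top+M^\top JM=AV(\Gamma)-J^{-1}+(M-J^{-1})^\top J(M-J^{-1}).$$
For (b), part (a) gives $\operatorname{Loss}(\Gamma)\ge cn^{-1}E|U(J^{-1})Jb|^2$. With $v=H^{-\top}Jb$, the $i$th entry of $U(J^{-1})Jb$ is $\sum_jZ_j(\Xi_{ij}v-Q_{ij}b)$. Condition on $W$ and apply B.2). ∎

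**Lemma 2.** *Under A.1)–A.3) there are constants $c_0,C_0$ with the following properties.*

*(a) For every design, $|Q_{ij}|\le C_0e^{-2c_0\rho(i,j)}$ and $|(A_{\mathcal P}-Q)_{ij}|\le C_0e^{-c_0r_i-c_0\rho(i,j)}$.*

*(b) Let $A$ be a symmetric function of $x$ with $|(A-Q)_{ij}|\le C_0\delta_ie^{-c_0\rho(i,j)}$ for nonrandom $\delta_i\in[0,1]$. If $\bar\delta=n^{-1}\sum_i\delta_i\le c$, then $\operatorname{Loss}(AZ)\le C\bar\delta$.*

*Proof.* (a) We first use the conjugation argument of Combes and Thomas (1973). The blocks of $W_T$ are principal submatrices of $W$, so $W_T$ satisfies A.2). Fix $j$ and let $G$ be the diagonal matrix with entries $e^{3c_0\rho(i,j)}$. Then
$$|(GW_TG^{-1}-W_T)_{il}|\le\kappa e^{-\rho(i,l)/\kappa}(e^{3c_0\rho(i,l)}-1).$$
Choose $c_0<1/(3\kappa)$ so small that the row and column sums of the right side are at most $1/(2\kappa)$. Then $\|GW_T^{-1}G^{-1}\|\le2\kappa$, and its $(i,j)$ entry gives
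$$|(W_T^{-1})_{ij}|\le2\kappa e^{-3c_0\rho(i,j)}\quad\text{for all }T.\tag{4}$$

If $r_i=\infty$, one partition has a single group and $A_{\mathcal P}=Q$. Otherwise let $N_{r_i}(i)$ lie in a group of $P_a$. Pairing $T$ with $T\cup\{a\}$ in (1) gives
$$Q-A_{\mathcal P}=\sum_{T\not\ni a}(-1)^{|T|}\,W_T^{-1}(W_{T\cup\{a\}}-W_T)W_{T\cup\{a\}}^{-1}.$$
The $(l,l')$ entry of the middle factor vanishes if both $l$ and $l'$ lie in $N_{r_i}(i)$. For all other $l,l'$, the length $\rho(i,l)+\rho(l,l')+\rho(l',j)$ is at least each of $r_i$, $\rho(i,j)$ and $\rho(i,l)+\rho(l,l')$. By (4) and A.2),
$$|(Q-A_{\mathcal P})_{ij}|\le Ce^{-c_0r_i-c_0\rho(i,j)}\sum_{l,l'}e^{-c_0\rho(i,l)-c_0\rho(l,l')},$$
and the last sum is bounded.

(b) By Minkowski's inequality, the $i$th row of $(A-Q)Z$ has $L_2$ norm at most $C\delta_i$. Hence $\|H-J\|\le C\bar\delta$, and $\|H^{-1}\|\le C$ when $\bar\delta$ is small. Lemma 1(a) with $M=H^{-\top}$ gives
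$$\operatorname{Loss}(AZ)\le Cn^{-1}E\|(A-Q)Z\|_F^2\le C\bar\delta.\qquad∎$$

**Lemma 3.** *Under A.1)–A.3) and B.1)–B.3), $|Q_{ij}|\ge e^{-C(1+\rho(i,j))}$ for all $i,j$. Moreover, there is a constant $C_1$ such that*
$$\operatorname{Loss}(\Gamma)\ge e^{-C_1w}\nu(w)\quad\text{for all integers }w\ge1\tag{5}$$
*in each of two cases: (a) $\Gamma=A_{\mathcal P}Z$; (b) $k\le2$ and $\Gamma$ is based on $\mathcal P$.*

*Proof.* We expand the inverses as sums over walks. Let $\Sigma$ be the diagonal matrix with entries $(-1)^{i_1+\dots+i_d}$, and let $\Lambda=I-\kappa^{-1}\Sigma W\Sigma$. By A.2) and B.3), $\Lambda$ has nonnegative entries, and $\Lambda_{ij}\ge\kappa^{-2}$ for nearest neighbours. Give each walk in $D_n$ the product of the entries of $\Lambda$ along its steps as its weight.

The matrix $I-\kappa^{-1}\Sigma W_T\Sigma$ has norm less than one. By its Neumann series, $\kappa(\Sigma W_T^{-1}\Sigma)_{ij}$ is the total weight of the walks from $i$ to $j$ that stay in one group of $P_a$ for every $a\in T$. Taking $T=\emptyset$ and a walk of length at most $d\rho(i,j)$ proves the bound on $|Q_{ij}|$.

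(a) By inclusion–exclusion, $\kappa(Q-A_{\mathcal P})_{ii}$ is the total weight of the closed walks at $i$ that leave each of the $k$ groups containing $i$. If $r_i<w$, each of these groups misses a site of $N_w(i)$. Going from $i$ to each such site and back gives a closed walk of at most $2kdw$ nearest-neighbour steps. Hence
$$n^{-1}\|A_{\mathcal P}-Q\|_F^2\ge e^{-Cw}\nu(w).\tag{6}$$

Lemma 1(b) gives $\operatorname{Loss}(\mathcal P)\ge cn^{-1}E\|tA_{\mathcal P}-Q\|_F^2$ with the nonrandom scalar $t=b^\top v$, so it remains to remove $t$. Since $W_T^{-1}$ is block diagonal, $\operatorname{tr}(WW_T^{-1})=n$. The coefficients in (1) sum to one, so $F=W^{1/2}(A_{\mathcal P}-Q)W^{1/2}$ has trace zero. With $f=n^{-1}E\|F\|_F^2\le C$,
$$n^{-1}E\|W^{1/2}(tA_{\mathcal P}-Q)W^{1/2}\|_F^2=t^2f+(t-1)^2\ge\frac f{1+f}\ge cf.$$
Together with A.2) and (6), this proves (5).

(b) When $k\le2$, a set $S$ in which $l\sim l'$ for all pairs lies inside one group. This is clear for $k=1$. For $k=2$, suppose $S$ meets at least two groups of $P_1$. The pairs in $S$ separated by $P_1$ form a connected graph on $S$, and each such pair shares a group of $P_2$. So $S$ lies in one group of $P_2$.

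Consequently, if $r_i<w$, then $N_w(i)$ contains a pair $l\not\sim l'$, and $Q_{ll'}^2\ge e^{-Cw}$. Each pair serves at most $(2w+1)^d$ sites $i$. Lemma 1(b) now gives (5). ∎

The next lemma is the argument of Karasev (2013) and Matdinov (2013), stated for arbitrary labellings. We include its proof. Let $K=\{1,\dots,\ell\}^d$. A *$j$-path* is a sequence of $j+1$ points of $K$ in which each step adds one to a coordinate, and no coordinate is used twice. Any two points of a path are at distance at most one.

**Lemma 4.** *Give every point of $K$ a label. Let $\Pi_j(g)$ be the number of $j$-paths whose labels are all different and include $g$. Then some label $g$ satisfies*
$$\sum_{j=0}^dj!\,\ell^j\,\Pi_j(g)\ge\ell^d.$$

*Proof.* We use cochains modulo 2 on the cubical complex of $K$. A $j$-cochain $\alpha$ is a $\{0,1\}$-valued function on the $j$-dimensional unit faces, and $|\alpha|$ is the size of its support. The value of $\delta\alpha$ on a $(j+1)$-face is the sum of $\alpha$ over its facets.

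**Step 1.** If $j\ge1$ and $\delta\alpha=0$, then $\alpha=\delta\beta$ for some $\beta$ with $|\beta|\le\ell|\alpha|$.

We use induction on $d$, the claim being trivial when $d<j$. Let $\alpha_t$ be the restriction of $\alpha$ to the slice with last coordinate $t$, and let $\alpha'_t(F)=\alpha(F\times[t,t+1])$. Then $\delta\alpha_t=0$ and $\delta\alpha'_t=\alpha_t+\alpha_{t+1}$.

Choose $t_0$ to minimize $|\alpha_t|$. By induction, $\alpha_{t_0}=\delta\beta_0$ with $|\beta_0|\le\ell|\alpha_{t_0}|\le\sum_t|\alpha_t|$. On slice $t$, let $\beta$ be $\beta_0$ plus the sum of $\alpha'_s$ over the intervals $[s,s+1]$ between $t_0$ and $t$. On faces not contained in a slice, let $\beta=0$. Then $\delta\beta=\alpha$, and $|\beta|\le\ell(|\beta_0|+\sum_s|\alpha'_s|)\le\ell|\alpha|$.

**Step 2.** For a set $\sigma$ of $j+1$ labels and a $j$-face $F$, let $\varphi_\sigma(F)$ be the parity of the number of $j$-paths in $F$ with label set $\sigma$. Write $\sigma'\succ\sigma$ if $\sigma'$ is $\sigma$ with one more label. Then
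$$\delta\varphi_\sigma=\sum_{\sigma'\succ\sigma}\varphi_{\sigma'}.\tag{7}$$

To see this, fix a $(j+1)$-face. Count modulo 2 the ways to choose a $(j+1)$-path in it and delete one point so that the remaining labels form $\sigma$. Deletions of interior points cancel in pairs, by exchanging the two adjacent steps. Deletions of end points give each $j$-path of each facet once. So the count is the left side of (7). On the other hand, a path contributes one if its label set is some $\sigma'\succ\sigma$, two if its label set is $\sigma$, and zero otherwise. So the count is also the right side.

**Step 3.** By descending induction on $|\sigma|$, define
$$\chi_\sigma=\varphi_\sigma+\sum_{\sigma'\succ\sigma}\psi_{\sigma'},$$
where $\psi_\sigma=0$ for $|\sigma|>d+1$. For $2\le|\sigma|\le d+1$, choose $\psi_\sigma$ with $\delta\psi_\sigma=\chi_\sigma$ and $|\psi_\sigma|\le\ell|\chi_\sigma|$. Step 1 permits this choice, because (7) gives
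$$\delta\chi_\sigma=\sum_{\sigma'\succ\sigma}\ \sum_{\sigma''\succ\sigma'}\psi_{\sigma''}=0,$$
each $\sigma''$ appearing twice.

The same identity shows that $\chi_{\{g\}}$ is a constant function on $K$. Each $\psi_{\{g,g'\}}$ appears twice in $\sum_g\chi_{\{g\}}$, so this sum equals $\sum_g\varphi_{\{g\}}\equiv1$. Hence $|\chi_{\{g\}}|=\ell^d$ for some $g$. Iterating $|\chi_\sigma|\le|\varphi_\sigma|+\ell\sum_{\sigma'\succ\sigma}|\chi_{\sigma'}|$ gives
$$\ell^d\le\sum_jj!\,\ell^j\sum_{\sigma\ni g,\ |\sigma|=j+1}|\varphi_\sigma|\le\sum_jj!\,\ell^j\,\Pi_j(g).\qquad∎$$

**Lemma 5.** *Assume B.1) and $k\le d$. There is a constant $c_1$ such that, for every $(k,L)$-design, every integer $w\ge1$ and every positive multiple $\ell\le N$ of $w$,*
$$\frac{L}{w^{k-1}\ell^{\,d-k+1}}+\ell^{k-1}\nu(w)+\ell^k\nu(1)\ge c_1.\tag{8}$$

*Proof.* For a subcube $K$ with $\ell^d$ sites, let $n_K(w)=|\{i\in K:r_i<w\}|$. Disjoint subcubes of this size cover at least a fraction $2^{-d}$ of $D_n$. So we can choose $K$ with
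$$\ell^{k-1}n_K(w)+\ell^kn_K(1)\le(2\ell)^d\{\ell^{k-1}\nu(w)+\ell^k\nu(1)\}.\tag{9}$$
Split $K$ into cubic blocks of $w^d$ sites. Call a block *good* if it contains a site $i$ with $r_i\ge w$, and *bad* otherwise. Bad blocks contain at most $n_K(w)$ sites in total.

We label sites by groups, regarding groups of different partitions as different labels.

- In a good block, choose one site $i$ with $r_i\ge w$, and label the whole block by one group containing $N_w(i)$.
- In a bad block, label each site $i$ by a group containing $N_1(i)$ if $r_i\ge1$, and by the symbol $*$ otherwise.

A site $i$ labelled by a group $g$ always has $N_1(i)\subset g$. Hence a path cannot carry two different groups of the same partition. It follows that $\Pi_j(g)=0$ for $j>k$, and that every $k$-path with distinct labels contains a $*$. Each site lies on at most $C$ paths, so
$$\Pi_k(g)\le Cn_K(1)\ \text{ for all }g,\qquad\Pi_j(*)\le Cn_K(1)\ \text{ for all }j.$$

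Now let $g$ be a group and $j\le k-1$. At most $Cn_K(w)$ paths meet a bad block. If a $j$-path with distinct labels meets only good blocks, each of its steps crosses a block boundary. Its site labelled $g$ then has $j$ coordinates that are extreme in its block. A block has at most $Cw^{d-j}$ such sites, and at most $L/w^d$ good blocks are labelled $g$. Therefore
$$\Pi_j(g)\le C\{Lw^{-j}+n_K(w)\}.$$
Since $\ell\ge w$, Lemma 4 gives
$$\ell^d\le C\{L(\ell/w)^{k-1}+\ell^{k-1}n_K(w)+\ell^kn_K(1)\}.$$
Divide by $\ell^d$ and use (9). ∎

### 6.2 Proof of Theorem 1

We construct periodic designs on $\mathbb Z^d$. Restricting a design to $D_n$ can only increase depths. By averaging over translations, some translate has $n^{-1}\sum_{i\in D_n}e^{-c_0r_i}$ no larger than the mean of $e^{-c_0r_i}$ over a period. By Lemma 2, it suffices to bound this mean.

**Step 1: Staggered cubes.** Let $q=\lfloor L^{1/d}/k\rfloor$, and let $P_a$ cut every axis at the points of $\frac12+aq+kq\mathbb Z$. Each group has $(kq)^d\le L$ sites.

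Suppose $r_i<r$ for an integer $r\le q/2$. Then each partition has a cut at distance less than $r$ from some coordinate of $i$. Cuts of different partitions are at least $q$ apart, so these are $k$ different coordinates.

If $k>d$ this is impossible, so every site has $r_i\ge\lfloor q/2\rfloor$. If $k\le d$, the fraction of such sites is at most $C(r/q)^k$. Summing over $r$, the mean of $e^{-c_0r_i}$ is at most $Cq^{-k}$. This proves both statements about cubes.

**Step 2: Shells.** Let $k\le d$, and let $\ell$ and $w$ be positive integers. Call the points of $\frac12+\ell\mathbb Z$ *walls*. For a site $i$, let $t_s\in[\frac12,\frac\ell2]$ be the distance from $i_s$ to the nearest wall. Let $t_{(1)}\le\dots\le t_{(d)}$ be the ordered values, and put
$$h=\min(w,t_{(k)}),\qquad\beta_a=a/(k+1).$$
Two sites belong to the same group of $P_a$ if the following data agree:

1. for each $s$, the wall nearest to $i_s$ if $t_s<\beta_ah$, and otherwise the interval between consecutive walls that contains $i_s$;
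2. the integers $\lfloor t_{(l)}/h-\beta_a\rfloor$ for $l=1,\dots,k-1$.

The nearest wall in item 1 is unique because $\beta_ah<\ell/2$.

*Group size.* Item 1 confines each coordinate to an open interval of length $\ell$. At most $2w$ integers in this interval have $t_s$ in a given half-open interval of length $w$. For sites with $t_{(k)}<w$, the numbers $t_{(1)},\dots,t_{(k-1)}$ lie in $[0,w)$. For the other sites $h=w$, and item 2 places these numbers in prescribed half-open intervals of length $w$. So a group has at most
$$2(2dw)^{k-1}\ell^{\,d-k+1}\tag{10}$$
sites.

*Depth.* Fix $i$ and put $\tau=1/(2k+2)$. Each of the $k-1$ numbers $t_{(l)}/h$ with $l<k$ is at distance less than $\tau$ from $\beta_a+\mathbb Z$ for at most one $a$. Choose $a$ for which none of them is. Since $t_{(l)}\ge h$ for $l\ge k$, we then have $|t_s-\beta_ah|\ge\tau h$ for every $s$.

Let $i'$ be a site with $\rho(i,i')=r<\tau h/2$. We show that it has the same data as $i$ in $P_a$.

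The functions $t_s$, $t_{(l)}$ and $h$ are 1-Lipschitz, so $t_s-\beta_ah$ has the same sign at both sites. If the sign is positive, then $t_s>r$ and no wall is crossed. If it is negative, then $t_s+r<h\le\ell/2$ and the nearest wall is unchanged. So item 1 agrees.

For item 2, write $t_{(l)}/h=\max(t_{(l)}/w,\ t_{(l)}/t_{(k)})$. The first ratio changes by at most $r/h$. With primes denoting values at $i'$, the second changes by at most
$$\frac{|t'_{(l)}-t_{(l)}|}{t_{(k)}}+\frac{t'_{(l)}}{t'_{(k)}}\cdot\frac{|t'_{(k)}-t_{(k)}|}{t_{(k)}}\le\frac{2r}h<\tau.$$
So item 2 agrees as well. We conclude that $r_i\ge\tau h/2-1$.

**Step 3: Choice of $w$ and $\ell$.** By the depth bound,
$$e^{-c_0r_i}\le Ce^{-cw}+Ce^{-ct_{(k)}}\le Ce^{-cw}+C\sum_{|S|=k}\prod_{s\in S}e^{-ct_s/k},$$
where $S$ ranges over sets of coordinates. Each factor in the product has mean at most $C/\ell$ over a period. So the mean of $e^{-c_0r_i}$ is at most $C(e^{-cw}+\ell^{-k})$.

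Take $w=\lceil(d/c)\log L\rceil$, and take the largest $\ell$ for which (10) is at most $L$. For large $L$ we have $e^{-cw}\le L^{-d}\le\varepsilon_k(L)$ and $\ell^{-k}\le C\varepsilon_k(L)$. ∎

### 6.3 Proof of Theorem 2

**Step 1: The polynomial bound.** Let $k\le d$ and $w=\lfloor\log L/(2dC_1)\rfloor$, with $C_1$ from Lemma 3. Let $\ell$ be the least multiple of $w$ for which the first term of (8) is at most $c_1/2$.

For large $L$ we have $w\ge1$, and $\ell$ is of order $\varepsilon_k(L)^{-1/k}$. In particular,
$$e^{C_1w}\le L^{1/(2d)}\le\ell\le N.$$
By (5), $\nu(w)\le\ell\operatorname{Loss}(\mathcal P)$ and $\nu(1)\le C\operatorname{Loss}(\mathcal P)$. Then (8) gives $c_1/2\le C\ell^k\operatorname{Loss}(\mathcal P)$, as required.

**Step 2: The exponential bound.** Let $k$ be arbitrary and $r=\lceil(kL)^{1/d}\rceil<N$. Each $N_r(i)$ has at least $(r+1)^d>kL$ sites, so it contains some $j\not\sim i$. Lemma 1(b) and the bound on $|Q_{ij}|$ in Lemma 3 give a loss of at least $e^{-CL^{1/d}}$.

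**Step 3: Groups of bounded diameter.** We use the Hex theorem (Gale (1979)): if the points of $\{1,\dots,q\}^k$ are coloured with $k$ colours, some monochromatic sequence with consecutive points at distance one joins two opposite faces.

Take a $k$-dimensional axis-parallel board in $D_n$ with $q=\Delta+2$. Suppose all its sites have $r_i\ge1$, and colour each site $i$ by a partition that has a group containing $N_1(i)$. The monochromatic sequence then lies in a single group, whose diameter is at least $\Delta+1$. This is a contradiction, so every board contains a site of depth zero.

Disjoint boards cover at least a fraction $2^{-k}$ of $D_n$. Thus $\nu(1)\ge c\Delta^{-k}$, and (5) completes the proof. ∎

### 6.4 Proof of Theorem 3

(i) Step 2 of Section 6.3 applies to every $\Gamma$ based on the design. Step 1 uses only (5) and Lemma 5, and (5) holds for all such $\Gamma$ when $k\le2$.

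(ii) Split each unit cube of $\mathbb Z^3$ into five tetrahedra. One is spanned by the four vertices with even coordinate sum. Each of the others is spanned by an odd vertex and its three neighbours in the cube. Every square face is cut along the diagonal joining its even vertices, so these tetrahedra triangulate $\mathbb R^3$. Two vertices of the same tetrahedron differ in at most two coordinates.

The barycentric coordinate $\lambda_v$ of a vertex $v$, extended by zero, is Lipschitz with a constant independent of $v$. Map each $z\in\mathbb R^3$ to a vertex $v$ with $\lambda_v(z)\ge1/4$. There is an absolute constant $\epsilon\in(0,1)$ such that, if $\rho(z,z')\le\epsilon$, the barycentric coordinates of both image vertices are positive at $z'$. The two images then belong to one tetrahedron.

Define $\pi:\mathbb R^d\to\mathbb Z^d$ by applying this map to $\lfloor d/3\rfloor$ disjoint triples of coordinates and rounding down the others. Then $\rho(\pi(z),z)\le1$. If $\rho(z,z')\le\epsilon$, the images differ by at most one in each coordinate, and they differ in at most $d-\lfloor d/3\rfloor\le k-1$ coordinates.

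Let $q=L^{1/d}/(k+2)\ge1$, and let the groups of $P_a$ be the level sets of
$$i\mapsto\big(\lfloor(\pi_s(i/q)-a)/k\rfloor\big)_{s\le d}.$$
Each group has at most $\{(k+1)q+1\}^d\le L$ sites. A unit change in one coordinate of $\pi$ changes this vector for exactly one $a\in\{1,\dots,k\}$. Hence $i\sim j$ whenever $\rho(i,j)\le\epsilon q$.

Put $A_{ij}=Q_{ij}1[\rho(i,j)\le\epsilon q]$. Then $\Gamma=AZ$ is based on the design. By Lemma 2(a), Lemma 2(b) applies with $\delta_i=e^{-c_0\epsilon q}$. ∎

### 6.5 Proof of Proposition 1

For $T\ne\emptyset$ the blocks of $W_T(\eta)$ have size at most $L$, so they have uniformly bounded inverses on a fixed neighbourhood of $\eta^0$. There, the entries of $\Gamma(\eta)=A_{\mathcal P}(\eta)\nabla m(\theta)$ and their first two derivatives are uniformly bounded.

By Taylor's theorem, $y-m(\check\theta)=u-\hat Z(\check\theta-\theta^0)+e$ with $\max_i|e_i|=O_p(1/n)$. Substituting in (2) gives
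$$\hat\theta-\theta^0=(\hat\Gamma^\top\hat Z)^{-1}\{\hat\Gamma^\top u+O_p(1)\}.$$
Each first derivative of $\Gamma(\eta)^\top u$ at $\eta^0$ has conditional mean zero and, by A.2), variance $O(n)$. The second-order remainder is at most a constant times $|\hat\eta-\eta^0|^2\sum_i|u_i|=O_p(1)$. Hence $\hat\Gamma^\top u=Z^\top A_{\mathcal P}u+O_p(1)$. Finally, $n^{-1}\hat\Gamma^\top\hat Z=H+o_p(1)$ and $Z^\top A_{\mathcal P}u=O_p(\sqrt n)$. ∎

### 6.6 Two special cases

In both examples, $Z_i$ is $x_i$ times a function of the index that is bounded above and away from zero. This gives A.3).

*Poisson model.* Here $W\ge\operatorname{diag}(m_i)$, and the entries of $W$ decay exponentially. The row sums bound the largest eigenvalue, so A.2) holds.

*Probit model.* Since $|\Omega_{ij}|\le1-\omega$ for $i\ne j$, the integrand in (3) is bounded above and away from zero. This gives the decay and the upper eigenvalue bound. For the lower bound, write $e=e'+\sqrt\omega\,e''$, where $e'\sim N(0,\Omega-\omega I)$ and $e''\sim N(0,I)$ are independent. The $y_i$ are independent given $(x,e')$, so
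$$W\ge\operatorname{diag}\big(E[\operatorname{Var}(y_i\mid x,e')\mid x]\big).$$
These diagonal entries are bounded away from zero, because $|e'_i|\le2$ with probability at least $3/4$.

*Conditions B.2) and B.3).* Let $e$ be a centred Gaussian field with unit variances, correlation $1/(4d)$ between nearest neighbours, and no other correlation. Use it as the latent Probit error, or put $v_i=\exp(e_i-1/2)$ in the Poisson model. Then B.3) holds for large $\kappa$.

Next let $x_i=\bar x_i+\xi_ib^\top$, where $b$ is a unit vector with $b^\top\theta^0=0$. Let the $\xi_i$ be i.i.d. with mean zero and variance one, and independent of $\bar x$. The indices and $W$ are functions of $\bar x$. Given $\bar x$, the variance of $\sum_jZ_ja_j$ is at least a constant times $\sum_j(b^\top a_j)^2$, which implies B.2). In a linear model with error $e$, the same argument works for any unit vector $b$ and any $p\ge1$.
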